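# A Short Proof of the Universality of Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

Kilian and Siegelmann showed that one fixed recurrent network with activation $\sigma(z)=2/(1+e^{-z})-1$ can simulate every Turing machine. We give a short and complete proof, with the same exponential time bound. An ordinary counter machine is made to bounce all its counters off zero between instructions. Its translation into a network is then verified by summing two one-step error inequalities. A small modification makes all the weights rational, as Kilian and Siegelmann conjectured was possible.

## 1. INTRODUCTION

A *$\sigma$-network* with $N$ neurons is given by an $N\times N$ matrix $W$ and a vector $\Theta$, whose entries are its *weights*. Its state $x(t)\in[-1,1]^N$ changes at each *tick* $t=0,1,\dots$ according to

$$x(t+1)=\sigma\bigl(Wx(t)-\Theta\bigr),\qquad \sigma(z)=\frac{2}{1+e^{-z}}-1, \tag{1}$$

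with $\sigma$ applied coordinatewise. We write $\tau(z)=\sigma(2z)=\tanh z$.

There is no interval on which $\sigma$ is constant or linear. A neuron can therefore neither ignore a small disturbance nor copy a range of values exactly. A simulation of unbounded length has to keep the resulting errors from accumulating.

### 1.1. *Previous Work*

Siegelmann and Sontag [10] proved universality for a piecewise linear activation, where these errors do not arise. For $\sigma$ the theorem is due to Kilian and Siegelmann [4]; see also [9]. They pass from counter machines to adder machines, then to alarm clock machines, and then to pairs of oscillating counters. Their network combines these counters with flip-flops and a control that is usually asleep, and its error analysis is given as a sketch. We know of no other proof.

Several related results avoid this difficulty. Steep sigmoids are known to simulate finite automata stably [2, 7]. The universal analytic maps of Koiran and Moore [5] use an unbounded state space. Bournez, Cohen, and Wurm [1] prove universality for narrow ReLU networks, while their results for smooth activations concern bounded time.

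### 1.2. *The Results of This Paper*

**MAIN THEOREM.** *There are a $\sigma$-network and a recursive map assigning a rational initial state to each Turing machine $M$ and binary input $\alpha$, with the following properties.*

- *If $M$ does not halt on $\alpha$, then $|x_1(t)|<1/4$ for all $t$.*
- *If $M$ halts on $\alpha$ within $T$ steps, then for some $t^*\le 2^{O(T)}$ we have $|x_1(t)|<1/4$ for $t<t^*$ and $x_1(t)>3/4$ for $t\ge t^*$.*

As usual, we take $T\ge|\alpha|$, and the constant in the exponent may depend on $M$. The Main Theorem is the combination of Theorems 1 and 2 below.

We also recover the linear-size, linear-time simulation of alarm clock machines [4, Theorem 2], and we treat other activation functions. Finally, we show that the weights can be rational, which was conjectured in [4, Section 1.2].

### 1.3. *Techniques Used*

Three ideas come from [4]. A counter is stored as an exponentially small number, and it is rescaled by a difference of sigmoids. Its relative errors form geometric series and are erased when it reaches zero. We also use the familiar fact that finite differences of an activation function yield products (see [8]).

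The simplification has two sources. First, our logic gates are *exact* on Boolean inputs and contracting near them. The control then makes no noise of its own, so it may run continually and have memory. No sleeping state or flip-flops are needed. Second, the remaining noise comes from the counters, and a counter of value $n$ contributes only about $10^{-n}$. It is therefore enough that all counters keep moving and return to zero regularly. One short subroutine arranges this for any counter machine, and it replaces all three intermediate machine models.

Section 2 gives the subroutine, Section 3 puts the control in a standard form, and Section 4 builds and verifies the network. This completes the proof of the Main Theorem. Sections 5 and 6 contain the supplements.

## 2. RESTLESS COUNTER MACHINES

A *counter machine* $\mathcal C$ has counters $n_1,\dots,n_k$ holding nonnegative integers, finitely many state bits, and a Boolean control circuit of fan-in at most two. At each step the circuit reads the state bits and the zero tests $[n_i=0]$. It outputs the new state bits and, for each counter, turns on exactly one of four commands:

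$$\textit{inc},\qquad \textit{dec},\qquad \textit{stay},\qquad \textit{refresh}.$$

Only a positive counter may be decremented. Only a zero counter may be refreshed, and it remains zero. Thus *refresh* does nothing in the machine; in the network it will erase the counter's error.

One state bit is the *halting bit*, which remains 1 once it is set. Runs continue forever. The size $|\mathcal C|$ is the total number of counters, state bits, and gates.

**DEFINITION 2.1.** A run is *$c$-restless* if, in every interval of time during which some counter is never refreshed, no counter has the same value more than $c$ times.

**THEOREM 1.** *There are a counter machine and a recursive encoding of pairs $(M,\alpha)$ as initial configurations such that every resulting run is 10-restless, and sets the halting bit if and only if $M$ halts on $\alpha$. If $M$ halts within $T$ steps, the bit is set within $2^{O(T)}$ steps.*

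*Proof.* We use the classical simulation of a Turing machine by a four-counter machine [3, Lemma 7.4; 6]. It stores the two halves of the tape as integers in a fixed base. A move on a tape of length $S$ thus takes $2^{O(S)}$ steps, with counter values $2^{O(S)}$. Apply this to a universal Turing machine with linear space overhead and polynomial time overhead. The resulting machine $\mathcal C$ has all the required properties except restlessness.

Add a counter $n_0=0$, and let $m=\max_i n_i$. A *bounce* is the following routine, run on all counters in parallel:

> Decrement the counter at each step until it is zero, refresh it for one step, and increment it at each later step. Stop as soon as all counters have been refreshed.

A bounce takes $m+1$ steps and replaces each $n_i$ by $m-n_i$. The maximum is still $m$, now attained by counter 0. Hence a second bounce restores all the original values.

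Replace each step of $\mathcal C$ by a *round*, consisting of two bounces followed by that step. The control needs only to remember the current part of the round and which counters have been refreshed in the current bounce.

A counter has any given value at most twice in a bounce, and so at most five times in a round. An interval in which some counter is never refreshed contains no whole round, so it meets at most two rounds. The run is therefore 10-restless. A round takes $2m+3$ steps, which preserves the time bound. ∎

## 3. SIMULATING THE CONTROL WITH UNIT-DELAY GATES

All neurons update at once, so we clock the control circuit in the usual way.

**LEMMA 3.1.** *A counter machine $\mathcal C$ can be run, at a constant number $D$ of ticks per step, by a system consisting of its counters and $O(|\mathcal C|)$ bits, in which*

- *each bit at tick $t+1$ is a Boolean function of three bits or zero tests at tick $t$;*
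- *each counter obeys four command bits, exactly one of which is 1 at each tick.*

*A $c$-restless run becomes $(c+2)D$-restless.*

*Proof.* Choose $D\ge3$ so that the circuit has depth at most $D-2$. Give each gate a bit, recomputed at every tick. Add a ring of $D$ bits around which a single 1 circulates, supplying a pulse at the ticks $t\equiv D-2\pmod D$.

On the pulse, the state bits and command bits load the outputs of the circuit, which have settled by then. Otherwise the state bits keep their values and the command bits load *stay*, which is also their initial setting. The machine's commands are thus executed at the ticks $t\equiv D-1\pmod D$.

The last assertion holds because an interval of ticks consists of whole steps and at most two partial steps. ∎

Define

$$\mu(t)=\sum_{i}10^{-n_i(t)}.$$

We use restlessness only through the following consequence. If the run of $\mathcal C$ is $c$-restless and some counter is never refreshed in an interval $I$ of ticks, then

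$$\sum_{t\in I}\mu(t)\le k(c+2)D\sum_{n\ge0}10^{-n}=O(1). \tag{2}$$

## 4. SIGMOIDAL NETWORKS SIMULATE RESTLESS MACHINES

**THEOREM 2.** *For every counter machine $\mathcal C$ and every $c$, some $\sigma$-network with $O(|\mathcal C|)$ neurons simulates all $c$-restless runs of $\mathcal C$, using a constant number of ticks per step. Its initial state is rational and is computable from the initial configuration of $\mathcal C$. We have $|x_1|<1/4$ while the halting bit is 0, and $x_1>3/4$ while it is 1.*

Here "simulates" means that fixed affine functions of the neurons give each state bit to within $1/8$, and each $10^{-n_i}$ to within a factor $e^{1/10}$. They therefore determine the whole configuration.

Call a function a *layer function* if it is an affine function of finitely many terms $\tau(\ell)$, where each $\ell$ is an affine function of the arguments. For the system of Lemma 3.1, we introduce real variables

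$$y_j\approx b_j\quad\text{for each bit } b_j,\qquad u_i\approx10^{-n_i}\quad\text{for each counter } n_i.$$

We update each variable by a layer function. At the end, the terms $\tau(\ell)$ will become the neurons.

We choose a small rational $\varepsilon\le1/100$ first, and a large integer $K$ afterwards. In the error estimates, the constants in $O(\cdot)$ depend only on $\mathcal C$ and $c$. They do not depend on $\varepsilon$, $K$, the time, or the run.

### *Implementing the Control*

Let $\|\cdot\|$ denote the maximum norm.

**LEMMA 4.1.** *For each $f:\{0,1\}^3\to\{0,1\}$ there is a layer function $\tilde f$, with at most 64 terms, such that*

$$|\tilde f(z)-f(b)|\le\varepsilon\|z-b\|\qquad\text{whenever } b\in\{0,1\}^3,\ \|z-b\|\le 1/8.$$

*Proof.* Put

$$G(z_1,z_2,z_3)=\frac12\sum_{S\subseteq\{1,2,3\}}(-1)^{3-|S|}\;\tau\Bigl(K\Bigl(\sum_{j\in S}z_j-\frac52\Bigr)\Bigr).$$

If some $z_j=0$, the terms cancel in pairs and $G=0$. Also, $G(1,1,1)\to1$ as $K\to\infty$. Thus $G/G(1,1,1)$ equals $z_1z_2z_3$ on $\{0,1\}^3$.

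Within distance $1/8$ of $\{0,1\}^3$, every argument of $\tau$ has absolute value at least $K/8$. Since $z\tau'(z)\to0$ as $|z|\to\infty$, the gradient of $G$ tends to 0 uniformly on this set.

Write $f$ as a sum of at most eight products of three literals, each of the form $z_j$ or $1-z_j$. Evaluate the products by $G/G(1,1,1)$. The resulting $\tilde f$ agrees with $f$ on $\{0,1\}^3$, and for large $K$ the mean value theorem gives the estimate. ∎

If $b_j$ is updated by $f$, we update $y_j$ by $\tilde f$ applied to the corresponding variables. For a zero test $[n_i=0]$ we supply $u_i$ itself, since $10^{-n_i}$ is within $1/10$ of that bit.

### *Implementing the Counters*

By the addition formula for $\tanh$,

$$P(d,z):=\tau(d)+\tau(z)-\tau(d+z)=\tau(d)\,\tau(z)\,\tau(d+z).$$

The first expression shows that $P$ is a layer function. For bounded $z$ we have

$$P(0,z)=0,\qquad P(1,z)=\tau(1)^2z\,(1+O(|z|)),\qquad |P(d,z)-P(d',z)|\le|d-d'|\,|z|. \tag{3}$$

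The last inequality holds because $\partial P/\partial d=\tau'(d)-\tau'(d+z)$ and $|\tau''|\le1$.

A counter variable $u$, with command variables $y_{\rm inc},y_{\rm stay},y_{\rm dec},y_{\rm ref}$, is updated by

$$u\ \leftarrow\ \frac{\frac1{10}P(y_{\rm inc},\varepsilon u)+P(y_{\rm stay},\varepsilon u)+10\,P(y_{\rm dec},\varepsilon u)}{\varepsilon\,\tau(1)^2}+\frac{P(y_{\rm ref},4u)}{\tau(1)}. \tag{4}$$

### *Bounding the Errors*

Fix a $c$-restless run of $\mathcal C$, and measure the errors by

$$\delta(t)=\max_j|y_j(t)-b_j(t)|,\qquad \rho_i(t)=\bigl|\ln\bigl(10^{n_i(t)}u_i(t)\bigr)\bigr|,$$

with $\rho_i=\infty$ if $u_i\le0$. Call tick $t$ *good* if $\delta(t)\le\varepsilon$ and $\rho_i(t)\le1/10$ for all $i$. The next two lemmas hold for all sufficiently small $\varepsilon$.

**LEMMA 4.2.** *If tick $t$ is good, then*

(a) $\delta(t+1)\le\varepsilon\min\{1/8,\ \delta(t)+2\mu(t)\}$;

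(b) $\rho_i(t+1)\le1/100$ *if counter $i$ is refreshed at tick $t$;*

(c) $\rho_i(t+1)\le\rho_i(t)+O(\delta(t)+\varepsilon\mu(t))$ *if it is not.*

*Proof.* We have $0.9\le10^{n_i}u_i\le1.11$. Hence $u_i\le2\mu$, and $u_i$ differs from $[n_i=0]$ by at most $\min\{1/8,2\mu\}$. Lemma 4.1 now gives (a).

In (4), replace the four command variables by the true command bits. By (3), this changes the value by $O(\delta u)$ and leaves just one nonzero term.

If the command is *refresh*, then $u\ge0.9$, and the term is $\tau(4u)\tau(1+4u)\in[0.998,1]$. Since $\delta u=O(\varepsilon)$, this gives (b).

Otherwise the term is $\lambda u(1+O(\varepsilon u))$, where $\lambda=10^{n_i(t)-n_i(t+1)}\in\{\frac1{10},1,10\}$. Thus

$$u_i(t+1)=\lambda\,u_i(t)\,\bigl(1+O(\delta(t)+\varepsilon\mu(t))\bigr).$$

The error term is $O(\varepsilon)$ because $\mu\le k$. Taking logarithms gives (c). ∎

**LEMMA 4.3.** *If $\delta(1)<\varepsilon$ and $\rho_i(1)<1/20$ for all $i$, then every tick $t\ge1$ is good.*

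*Proof.* Suppose that ticks $1,\dots,t$ are good. Then $\delta(t+1)\le\varepsilon$ by (a).

Fix a counter $i$. Let $s$ be the tick just after its last refresh in $[1,t]$, or let $s=1$ if there is none. By (b) or the hypothesis, $\rho_i(s)<1/20$.

Take all sums over the ticks $s,\dots,t$; they are empty if $s=t+1$. By (2), $\sum\mu=O(1)$. By (a),

$$\sum\delta\le\varepsilon+\varepsilon\sum\delta+2\varepsilon\sum\mu,$$

so $\sum\delta=O(\varepsilon)$. Now (c) gives

$$\rho_i(t+1)\le\rho_i(s)+O\Bigl(\sum\delta+\varepsilon\sum\mu\Bigr)\le\frac1{20}+O(\varepsilon)\le\frac1{10}.$$

Hence tick $t+1$ is good. ∎

*Proof of Theorem 2.* Collect the variables in a vector $v$. Their updates have the form

$$v(t+1)=A\,\tau(Bv(t)+g)+h,$$

where $B$ has one row for each of the $O(|\mathcal C|)$ terms. Include $\tau(2y_{\rm halt})$ as the first term, with coefficient zero. Put $x(t)=\tau(Bv(t)+g)$. Then $v(t+1)=Ax(t)+h$, and

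$$x(t+1)=\sigma\bigl(2BA\,x(t)+2(Bh+g)\bigr).$$

This is a network of the form (1).

Start with the exact values $y_j(0)=b_j(0)$ and $u_i(0)=10^{-n_i(0)}$. By Lemma 4.2, the vector $v(1)=Ax(0)+h$ satisfies the hypothesis of Lemma 4.3. That hypothesis consists of strict inequalities, so it remains true when $x(0)$ is replaced by a close enough rational vector. All the constants are computable, so such a vector can be found effectively.

Every tick is now good, which is the asserted simulation. In particular, $x_1=\tau(2y_{\rm halt})$ has absolute value at most $2\varepsilon<1/4$ when the halting bit is 0. It is at least $\tau(2-2\varepsilon)>3/4$ when that bit is 1. ∎

Applying Theorem 2 to the machine of Theorem 1 proves the Main Theorem.

## 5. RATIONAL WEIGHTS

The only irrational coefficients above come from dividing by $G(1,1,1)$, $\tau(1)$, and $\tau(1)^2$. (A constant term such as $\tau(-5K/2)$ is itself a neuron with rational weights.) We remove these divisions by changing the numbers that represent bits and counters.

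**THEOREM 3.** *The Main Theorem holds with rational weights. So does Theorem 2, with the base 10 replaced by another constant.*

*Proof.* We describe the changes to Section 4.

*Bits.* For large $K$, the map $z\mapsto G(z,z,z)$ is a contraction of $[7/8,9/8]$ into itself. Its fixed point $a$ is computable and tends to 1 as $K\to\infty$, so we may assume $|a-1|\le\varepsilon$.

Represent a bit $b$ by $ab$, and put $\delta=\max_j|y_j-ab_j|$. Add a bit that is always 1, whose variable is updated by $y_*\leftarrow G(y_*,y_*,y_*)$. In Lemma 4.1, use $G$ in place of $G/G(1,1,1)$ and $y_*-z_j$ in place of $1-z_j$. The gates are now exact on $\{0,a\}$. For large $K$, they turn input errors at most $\delta\le\varepsilon$ into output errors at most $\varepsilon\delta$.

*Zero tests.* Use the base

$$\beta=1+\tau(a)^2\in(1.57,1.59)$$

in place of 10, also in the definitions of $\mu$ and $\rho_i$. The bound $O(1)$ in (2) still holds. At a good tick, $u\ge0.9$ if the counter is zero, and $0<u<3/4$ otherwise.

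Let the circuit read each zero test through a gate that copies it, and update the variable of this gate by

$$y\leftarrow\tfrac12\bigl[\tau(K(u-\tfrac45))-\tau(-\tfrac45K)\bigr].$$

For large $K$, this is within $\varepsilon/8$ of $a$ when $u\ge0.9$, and it lies in $[0,\varepsilon u/8]$ when $0\le u\le3/4$. Since $\mu\ge1$ whenever a counter is zero, Lemma 4.2(a) holds as before.

*Counters.* The doubling formula $\tau(2a)=2\tau(a)/\beta$ gives

$$1-\tfrac14\,\tau(2a)^2\,\beta=1/\beta. \tag{5}$$

Put $L(z)=\tau(\varepsilon z)/\varepsilon$ and $Q(d,z)=P(d,\varepsilon z)/\varepsilon$. Up to factors $1+O(\varepsilon|z|)$, these equal $z$ and $\tau(d)^2z$ for $d\in\{0,a,2a,4a\}$. Give each counter a second variable $w$, initially $\beta u$, and replace (4) by

$$\begin{aligned}
w&\leftarrow L(u)+Q(y_*,u),\\
u&\leftarrow L(u)+Q(y_{\rm dec},u)-\tfrac14Q(2y_{\rm inc},w)-Q(4y_{\rm ref},u)+P(4y_{\rm ref},4u).
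\end{aligned}$$

Add the condition $|w|<3u$ to the definition of a good tick and to the hypothesis of Lemma 4.3.

Write $E=\delta+\varepsilon\mu$, and suppose that all ticks up to $t$ are good. As before, replacing the $y$'s by their ideal values costs $O(\delta u)$. Hence $w(t+1)=\beta u(t)(1+O(E(t)))$. For $u$ there are three cases.

- For *stay* or *dec*, $u(t+1)$ equals $u(t)$ or $\beta u(t)$, respectively, up to a factor $1+O(E(t))$.
- For *inc*, the construction in Lemma 3.1 ensures that $t\ge2$ and that the command at $t-1$ was *stay*. Thus $w(t)=\beta u(t)(1+O(E(t-1)))$, and (5) gives
$$u(t+1)=\beta^{-1}u(t)\bigl(1+O(E(t)+E(t-1))\bigr).$$
- For *refresh*, $u(t+1)=(1-\tau(4a)^2)u+P(4a,4u)+O(\varepsilon)$. This is within $0.003+O(\varepsilon)$ of 1.

Since $\beta^2<2.6$, each case gives $|w(t+1)|<3u(t+1)$. Lemma 4.2(b) holds, and (c) holds with an additional $O(E(t-1))$ at increments. Every increment follows a *stay*, so these additions at most double the sum of $E$ in Lemma 4.3. That lemma, the passage to neurons, and the rounding of $x(0)$ therefore go through as before. All entries of $A,B,g,h$ are now rational. ∎

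## 6. DISCUSSION

Theorem 2 contains the simulation theorem of [4]. An *alarm clock machine* has clocks with periods $p_i\ge1$ and next alarm times $t_i$. When clock $i$ alarms, $t_i$ increases by $p_i$. A control circuit sees the alarms of a fixed number of recent steps, and does nothing if there were none. Otherwise it may halt, *delay* clocks by adding 1 to $t_i$, or *lengthen* them by adding 1 to $p_i$. After a halt we let the clocks run on.

Theorem 2 of [4] concerns the alarm clock machines built there from adder machines. Their clocks first alarm within one period, their periods differ by at most one, and each clock is delayed boundedly often per period. They therefore satisfy the following hypothesis.

**COROLLARY 6.1.** *Suppose that an alarm clock machine starts with $t_i\le p_i$, and that only $O(1)$ alarms occur in any interval in which some clock is silent. Then a $\sigma$-network simulates it with constant slowdown. The network's size is linear in the number of clocks plus the size of the control circuit.*

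*Proof.* Keep the recent alarms, which are the inputs of the control, in state bits. Represent a clock by two counters: the time $r$ left until its alarm, and $p_i-r$. Simulate one step by three.

1. If the first counter is zero, record an alarm, refresh that counter, and exchange the roles of the two counters.
2. Unless the clock is delayed, decrement the first counter and increment the second.
3. If the clock is lengthened, increment the second counter.

Each counter is refreshed at every second alarm of its clock. An interval in which some counter is never refreshed thus contains $O(1)$ alarms, and hence $O(1)$ delays and exchanges. Between these events every counter is monotone and moves at least once in three steps. The run is therefore $O(1)$-restless, and Theorem 2 applies. ∎

Like the proof in [4], ours extends to other activations. Our hypotheses differ from the four features listed there. We require smoothness everywhere, but assume nothing about monotonicity, fixed points, or the expansion at the origin.

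**COROLLARY 6.2.** *Let $\varphi$ be twice continuously differentiable, with distinct finite limits at $\pm\infty$, and suppose that $z\varphi'(z)\to0$ as $|z|\to\infty$. Then the Main Theorem and Theorem 2 hold for $\varphi$-networks, with two changes. The initial activations are values of $\varphi$ at effectively given rationals. The output is within any prescribed distance of $\varphi(-\infty)$ before halting, and of $\varphi(+\infty)$ afterwards.*

*Proof.* Let $\tau$ now denote $\varphi$, with its values rescaled affinely so that $\tau(\pm\infty)=\pm1$. This does not change the class of layer functions, and Lemma 4.1 holds with the same proof.

Choose a rational $p$ with $\tau'(p)\ne0$ and $\tau(p)\ne1$. For a large rational $q$, both

$$\gamma_1=\tau'(p)-\tau'(p+q)\qquad\text{and}\qquad\gamma_2=\tau(p+q)-\tau(p)$$

are nonzero. Put

$$P(d,z)=\tau(p+qd)+\tau(p+z)-\tau(p+qd+z)-\tau(p).$$

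Then (3) holds on bounded sets, with $\gamma_1$ in place of $\tau(1)^2$ and a constant factor in the inequality. Moreover, $P(1,z)\to\gamma_2$ as $z\to+\infty$. In (4), replace $\tau(1)^2$ by $\gamma_1$, $\tau(1)$ by $\gamma_2$, and 4 by a sufficiently large integer, fixed before $\varepsilon$. Lemmas 4.2 and 4.3 follow as before.

Take $\varphi(K(2y_{\rm halt}-1))$ as the output neuron, and omit the rounding of $x(0)$. ∎

This covers, for example, the logistic function, the arctangent, and the error function.
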